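\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stable Equilibria of Total Effort Security Games on Networks:\\ An Algorithm and a Sharp Spillover Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Total Effort security games on undirected networks whose nodes weight attack probabilities nonlinearly. Under the conditions of Hota and Sundaram that make best responses continuous, each node tries to bring the investment in her neighborhood to a personal target. We ask whether the equilibria that are stable under best response dynamics can be recognized and computed from the graph and the targets. For the Total Effort game itself, we give a strongly polynomial algorithm that finds a stable equilibrium on every graph. We then let a neighbor's investment count for a fixed rational fraction $\delta$ of one's own, and prove a sharp threshold at $\delta^*=(\rho^{1/2}+\rho^{-1/2})^{-1}=0.49509\ldots$, where $\rho$ is the real root of $\rho^3=\rho+1$. Above $\delta^*$, every unstable equilibrium can be upset by a bounded number of nodes, stability is decidable in polynomial time, and finding a stable equilibrium is not NP-hard unless NP${}={}$coNP. Below $\delta^*$, with player-specific targets, deciding stability is coNP-complete, and it is NP-hard to locate a stable equilibrium even to within $1/5$ in each investment. Apart from $\delta=1/2$ and $\delta=1$, the same constant separates bounded from exponentially large worst case sensitivity of nondegenerate stable equilibria to the targets.
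\end{abstract}

\section{Introduction}

In an interdependent security game, the chance that a node is successfully attacked depends on what she and her neighbors spend on protection \cite{KH,Varian,GCC}. In the {\it Total Effort} model, this chance falls linearly with the average investment in her neighborhood, and risk-neutral players generically have dominant strategies. Hota and Sundaram \cite{HS} showed that the picture changes when players overweight small probabilities and underweight large ones. Under their conditions, each node has a target for the total investment in her neighborhood, and she supplies as much of the shortfall as she can. They proved that a pure Nash equilibrium (PNE) exists, and studied how it depends on the graph and on the weighting functions.

These games can have many equilibria, and some of them cannot persist. For instance, the symmetric interior equilibrium of a connected regular graph is undone by arbitrarily small changes at three nodes, unless the graph is complete. A prediction about the security of a network should therefore rest on a stable equilibrium. Hota and Sundaram point to two ways of computing a PNE, continuous best response dynamics \cite{GTBS} and Lemke's algorithm. Neither comes with a running time bound or with a guarantee that the outcome is stable.

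This paper asks when stable equilibria can be recognized and found. We allow a neighbor's investment to count for a fraction $\delta\in(0,1]$ of one's own, as in linear influence models \cite{MYMB,BKD}. We call $\delta$ the {\it spillover rate}; the game of \cite{HS} has $\delta=1$. Throughout, we keep the conditions of \cite{HS} that make best responses continuous. The rate is a fixed rational number, and the input consists of an unweighted graph and player-specific targets.

For $\delta=1$, we find a stable PNE in strongly polynomial time (Theorem~\ref{thm:alg}). For general $\delta$, we determine exactly where stability becomes NP-hard (Theorem~\ref{thm:main}). With $\rho$ the real root of $\rho^3=\rho+1$, let
\begin{equation}\label{eq:star}
\lambda^*=\rho^{1/2}+\rho^{-1/2}=2.01980\ldots,\qquad \delta^*=1/\lambda^*=0.49509\ldots.
\end{equation}
Above $\delta^*$, every instability is visible on a bounded number of nodes, however large the network is. At every rate below $\delta^*$, unweighted networks can imitate any quadratic form with nonnegative diagonal, up to rescaling and a small error. The same constant governs how strongly a network can amplify a change in the players' perceptions (Theorem~\ref{thm:sens}). Table~\ref{tab} summarizes the results.

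\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Spillover rate & Deciding stability & Finding a stable PNE & Sensitivity to targets\\ \hline
$\delta=1$ & polynomial & strongly polynomial & no bound\\ \hline
$\delta^*<\delta<1$ & polynomial & not NP-hard unless NP${}={}$coNP & bounded if $\delta\ne\frac12$\\ \hline
$0<\delta<\delta^*$ & coNP-complete & NP-hard & can be exponential\\ \hline
\end{tabular}
\caption{Results for a fixed rational $\delta$ and player-specific targets. The last column concerns nondegenerate stable equilibria.}\label{tab}
\end{table}

Our games share their best responses with networked public goods. Bramoull\'e and Kranton \cite{BK} related equilibria to maximal independent sets when $\delta=1$ and players are identical. Bramoull\'e, Kranton and D'Amours \cite{BKD} used the potential function that appears below, and tied stability to the smallest eigenvalue of the graph of active players. Their test applies when every node at a boundary strictly prefers to stay there. Misiak and Dziubi\'nski \cite{MD} show that convergence on a given graph slows down as $\delta$ nears a critical value. In contrast, we fix $\delta$ and let the graph vary. Computational results are known for binary investments \cite{KS} and for directed networks \cite{PP}.

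Stable equilibria are the local optima of a quadratic program. When the coefficients are arbitrary, testing local optimality is coNP-hard \cite{MK}, finding a local optimum is NP-hard \cite{AZ}, and finding a first order point is CLS-complete \cite{FGHS,APY}. Ahmadi and Zhang \cite{AZ} ask for classes in which local optima are easier to find than global ones. Theorem~\ref{thm:alg} gives such a class, and the last step of our hardness proof follows their argument.

The constant $\lambda^*$ comes from spectral graph theory. Above the threshold, we rely on theorems of Jiang and Polyanskii \cite{JP} and Hoffman \cite{Hoffman}. Below it, we give a quantitative version of the density constructions of Shearer \cite{Shearer} and of \cite{JP}, and extend it from a single eigenvalue to a whole matrix.

\section{Probability Weighting}

A player with weighting function $w$ acts as if an event of probability $x$ had probability $w(x)$. We use the inverse S-shaped functions considered in \cite{HS}.

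\begin{assumption}\label{as:w}
The function $w:[0,1]\to[0,1]$ is continuous and increasing, with $w(0)=0$ and $w(1)=1$. On $(0,1)$ it has a continuous derivative, which first strictly decreases, then strictly increases, and tends to $\infty$ at both ends.
\end{assumption}

A standard example is the Prelec function $w(x)=\exp(-(-\ln x)^\alpha)$ with $0<\alpha<1$ \cite{Prelec}.

\section{Interdependent Security Games}

The players are the $n$ nodes of a simple undirected graph with adjacency matrix $A$. Node $i$ has neighbors $\N(i)$ and invests $s_i\in[0,1]$. Let $\bar s_{-i}=\sum_{j\in\N(i)}s_j$ and $d_i=1+\delta|\N(i)|$. With loss $L_i>0$, unit cost $c_i\ge0$ and weighting function $w_i$, her utility is
\[
u_i(s)=-L_i\,w_i\Big(1-\frac{s_i+\delta\bar s_{-i}}{d_i}\Big)-c_is_i .
\]
A PNE is a profile at which no node gains by changing her own investment. For a square matrix $M$ and an index set $F$, we write $M_F$ for the principal submatrix on $F$. The all-ones matrix is $J$.

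\subsection{Best responses}

If $d_ic_i/L_i>\min w_i'$, the equation $w_i'(x)=d_ic_i/L_i$ has two solutions $V_i<X_i$. Otherwise, we set $X_i=0$. The following is Assumption~3 of \cite{HS}.

\begin{assumption}\label{as:c}
Every node with $X_i>0$ satisfies $X_i-V_i>1/d_i$, $V_i<1/d_i$ and $w_i(1/d_i)<c_i/L_i$.
\end{assumption}

The {\it target} of node $i$ is $t_i=d_i(1-X_i)$. The next lemma is due to \cite{HS} when $\delta=1$. We include a proof in Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:br}
Under Assumptions~\ref{as:w} and~\ref{as:c}, the unique best response of node $i$ is
\begin{equation}\label{eq:br}
b_i(s)=\min\{1,\max\{0,\,t_i-\delta\bar s_{-i}\}\}.
\end{equation}
Conversely, let $w_i$ satisfy Assumption~\ref{as:w} and let $d_i>1$. Then every sufficiently small $t_i>0$ is the target for some cost ratio $c_i/L_i$ that satisfies Assumption~\ref{as:c}.
\end{lemma}

From now on, a {\it game} is given by a graph and targets $t_i\in[0,d_i]$, with best responses \eqref{eq:br}. These are also the data of the complementarity problem in \cite{HS}. In computational statements, targets and investments are rational.

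\subsection{Stable equilibria}

\begin{definition}
A PNE $s^*$ is {\it stable} if it is Lyapunov stable under the best response dynamics $\dot s=b(s)-s$ on $[0,1]^n$. That is, for each neighborhood of $s^*$, all trajectories that start close enough to $s^*$ remain in it.
\end{definition}

Define
\[
B=I+\delta A,\qquad \Psi(s)=t\T s-\tfrac12 s\T Bs,\qquad r(s)=\nabla\Psi(s)=t-Bs .
\]
Then $b(s)$ is the projection of $s+r(s)$ onto $[0,1]^n$. Hence $s$ is a PNE if and only if
\begin{equation}\label{eq:vi}
r(s)\T(y-s)\le0\quad\text{for all }y\in[0,1]^n .
\end{equation}
Equivalently, $r_i(s)\le0$ whenever $s_i<1$, and $r_i(s)\ge0$ whenever $s_i>0$.

At a PNE $s$, node $i$ is {\it tight} if $r_i(s)=0$, and is a {\it partial investor} if $0<s_i<1$. Partial investors are tight. The PNE is {\it nondegenerate} if there are no other tight nodes. Let $\mathcal C(s)$ be the cone of vectors $\xi$ that are supported on the tight nodes, with $\xi_i\ge0$ if $s_i=0$ and $\xi_i\le0$ if $s_i=1$. A {\it destabilizing direction} is a vector $\xi\in\mathcal C(s)$ with $\xi\T B\xi<0$.

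The following lemma combines standard arguments (see \cite{BKD,Majthay,LT}). Its proof is in Appendix~\ref{app:stab}.

\begin{lemma}\label{lem:stab}
For a PNE $s$, the following are equivalent: (i) $s$ is stable; (ii) $s$ is a local maximizer of $\Psi$ on $[0,1]^n$; (iii) $s$ has no destabilizing direction. If $\xi$ is a destabilizing direction, then for all small $\epsilon>0$ the trajectory from $s+\epsilon\xi$ leaves a fixed neighborhood of $s$.
\end{lemma}

In particular, every game has a stable PNE, namely a global maximizer of $\Psi$. Because of the sign constraints in $\mathcal C(s)$, stability is not an eigenvalue condition. The smallest destabilizing groups nevertheless have a spectral description. This is a form of a known property of almost copositive matrices \cite{Valiaho}.

\begin{lemma}\label{lem:min}
Let $\xi$ be a destabilizing direction whose support $U$ is minimal under inclusion. Then $B_U$ is not positive semidefinite, but each of its proper principal submatrices is.
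\end{lemma}

\begin{proof}
The first claim is immediate. Suppose that $v\T Bv<0$ for some $v$ supported on a proper subset of $U$. Let $\mathcal O$ be the closed orthant of $\mathbb R^U$ that contains $\xi$. Then $\mathcal O\subseteq\mathcal C(s)$, so by minimality neither $v$ nor $-v$ lies in $\mathcal O$. The line $\xi+\mathbb Rv$ therefore meets $\mathcal O$ in a bounded segment, and both endpoints have support smaller than $U$. The quadratic form is concave on this line and negative at $\xi$, so it is negative at an endpoint. This contradicts minimality.
\end{proof}

\section{Stable Equilibria in Total Effort Games}

In this section $\delta=1$. We first specialize Lemma~\ref{lem:min}.

\begin{corollary}\label{cor:p3}
Let $\delta=1$. A PNE $s$ is unstable if and only if there is an induced path $j,i,k$ such that $e_j-e_i+e_k$ or its negative lies in $\mathcal C(s)$, where $e_i$ is the $i$th unit vector.
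\end{corollary}

\begin{proof}
Such a vector has $\xi\T B\xi=-1$. Conversely, let $\xi$ and $U$ be as in Lemma~\ref{lem:min}. A graph without an induced three-node path is a disjoint union of cliques, for which $I+A\succeq0$. So $U$ contains an induced path $j,i,k$, and by the lemma $U=\{j,i,k\}$. If $\xi_i\xi_j\ge0$, then $\xi\T B\xi\ge(\xi_i+\xi_k)^2\ge0$. Thus $\xi_i\xi_j<0$, and likewise $\xi_i\xi_k<0$. Membership in $\mathcal C(s)$ depends only on signs.
\end{proof}

When all targets are at most $1$, letting the nodes respond once in decreasing order of their targets, starting from zero, gives a PNE. With larger targets the cap on investments binds, and a node can be displaced by several neighbors together. Local search on $\Psi$ has no evident polynomial bound, since its improvements can be exponentially small. Maximizing $\Psi$ is NP-hard, since for $t=\mathbf 1$ the maximum is half the independence number \cite{MS}.

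\begin{theorem}\label{thm:alg}
Let $\delta=1$. For every graph and all targets, a stable PNE can be computed in strongly polynomial time. In this PNE the partial investors form an independent set, and each of them invests the fractional part of her target.
\end{theorem}

The algorithm searches for a set $S$ of nodes who invest roughly $1$, and then corrects an independent set $T$ of nodes to their best responses.

\subsection{The algorithm}

The fractional parts of the targets cut $[0,1]$ into at most $n+1$ intervals. Let $\theta$ be the midpoint of a longest one, and let $\gamma=1/(2n+2)$. Then $\theta$ and all the numbers $t_i-\theta$ are at distance at least $\gamma$ from the integers. For a set $S$ of nodes spanning $e(S)$ edges, define
\[
P(S)=\sum_{i\in S}(t_i-\theta)-e(S).
\]
Given $S$, put $(\sigma_i,\theta_i)=(1,\theta)$ for $i\notin S$ and $(\sigma_i,\theta_i)=(-1,1-\theta)$ for $i\in S$. Let $g_i=\sigma_ir_i(\mathbf 1_S)$, which measures how far node $i$ wants to move from the profile $\mathbf 1_S$. An edge $ij$ is a {\it cross edge}, and its ends are {\it cross neighbors}, if $\sigma_i\ne\sigma_j$. To {\it flip} a set $Z$ is to replace $S$ by $S\triangle Z$. Expanding $P$ shows that the {\it gain} of this flip is
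\begin{equation}\label{eq:gain}
P(S\triangle Z)-P(S)=\sum_{i\in Z}(g_i-\theta_i)-\sum_{\text{edges }ij\subseteq Z}\sigma_i\sigma_j .
\end{equation}

From $S$ we build an independent set $T$, starting with $T=\emptyset$. Go through the positive values taken by $g$ in decreasing order. For each value, consider the nodes that have this value and no neighbor in the current $T$. Among them, grow an independent set until it can be enlarged neither by adding a node nor by exchanging one node for two, and add it to $T$. This takes polynomial time, and the final set has two properties.
\begin{enumerate}
\item[(T1)] Every $i\notin T$ with $g_i>0$ has a neighbor $l\in T$ with $g_l\ge g_i$.
\item[(T2)] No $l\in T$ has two nonadjacent neighbors $j,k$ with $g_j=g_k=g_l$ whose only neighbor in $T$ is $l$.
\end{enumerate}
Let $T_i$ be the set of cross neighbors of $i$ in $T$. The algorithm starts from $S=\emptyset$ and repeatedly performs the first of the following steps that applies.
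\begin{enumerate}
\item Flip a set of at most four nodes with gain at least $\gamma$.
\item Flip the two ends of a cross edge, if this has positive gain.
\item Compute $T$, and flip a set $\{i\}\cup T_i$ with gain at least $\gamma$.
\item Stop, and output $s=\mathbf 1_S+\sum_{l\in T}\sigma_lg_le_l$.
\end{enumerate}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
{\it Running time.} The value of $P$ starts at $0$, increases at every flip and never exceeds $n^2$. So at most $n^2/\gamma$ flips have gain at least $\gamma$. Every other flip removes one node $i$ from $S$ and inserts one node $j$. Let $\phi_i\in[\gamma,1-\gamma]$ be the fractional part of $t_i-\theta$. The gain is $\phi_j-\phi_i$ plus an integer. Since the gain lies in $(0,\gamma)$ and $|\phi_j-\phi_i|\le1-2\gamma$, this integer is zero and $\phi_j>\phi_i$. If the nodes are ranked by $\phi$, such a flip increases the sum of the ranks in $S$. Hence at most $n^2$ such flips occur in a row, and there are $O(n^5)$ flips in all. Each is found with polynomially many arithmetic operations and comparisons on numbers of polynomial size.

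{\it Properties at termination.} The gain $g_i-\theta_i$ of a single node has absolute value at least $\gamma$, so Step~1 leaves $g_i\le\theta_i-\gamma$. Also $\theta_i\ge\gamma$. We claim the following.
\begin{enumerate}
\item[(a)] Every cross edge $ij$ has $g_i+g_j\le0$.
\item[(b)] If $Y$ is a pair of nonadjacent cross neighbors of $i$, or if $Y=T_i$ and $|T_i|\ge2$, then $g_i+\sum_{l\in Y}g_l<\min\{0,-g_i\}$.
\item[(c)] The values of $g$ do not sum to zero on any induced four-node path made of cross edges.
\end{enumerate}
By \eqref{eq:gain}, a cross edge has gain $g_i+g_j$, which gives (a). In (b), the set $\{i\}\cup Y$ has gain $g_i+\sum_{l\in Y}g_l+(|Y|-1)\theta_i$. This is less than $\gamma$, and $\gamma-\theta_i\le\min\{0,-g_i\}$. A path violating (c) would have gain $0-2+3=1$.

{\it The output is a PNE.} For $l\in T$ we have $0<g_l<1$, so $T$ is the set of partial investors. Since $T$ is independent, $r_l(s)=0$ and $t_l-s_l$ is an integer. For $i\notin T$ we must show that
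\begin{equation}\label{eq:res}
\sigma_ir_i(s)=g_i-\sum_{l\in T\cap\N(i)}\sigma_i\sigma_lg_l
\end{equation}
is nonpositive.

If $g_i>0$, then $T_i=\emptyset$ by (a). By (T1), \eqref{eq:res} is nonpositive, and it is negative if $i$ has a second neighbor in $T$. Now let $g_i\le0$. Then $g_i+\sum_{l\in T_i}g_l\le0$. This is trivial for $|T_i|=0$, follows from (a) for $|T_i|=1$, and holds strictly by (b) for $|T_i|\ge2$. Any other neighbor in $T$ contributes a negative term to \eqref{eq:res}.

Thus $s$ is a PNE. We have also shown the following.
\begin{enumerate}
\item[(d)] A tight node $i\notin T$ has at most one neighbor in $T$. If there is none, then $g_i=0$. If it is $l$, then $g_i=\sigma_i\sigma_lg_l\neq0$.
\end{enumerate}

{\it The output is stable.} We need one more property.
\begin{enumerate}
\item[(e)] If $i,k\notin T$ are tight cross neighbors, then $g_i+g_k=0$, and $i$ and $k$ have the same neighbors in $T$.
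\end{enumerate}
If $g_i,g_k\ge0$, both vanish by (a), and (e) follows from (d). Otherwise, we may assume $g_k<0$. By (d), $k$ has a cross neighbor $l\in T$ with $g_l=-g_k$. If $l$ is adjacent to $i$, then $\sigma_l=\sigma_i$ and (d) give (e). If not, (b) at $k$ with $Y=\{i,l\}$ gives $g_i<0$. Then $i$ has a cross neighbor $l'\in T$ with $g_{l'}=-g_i$. The path $l',i,k,l$ is induced, by (d) and the independence of $T$. This contradicts (c), so (e) holds.

Suppose now that $j,i,k$ is a path as in Corollary~\ref{cor:p3}. Its three nodes are tight, and a node $v\notin T$ can move only in the direction $\sigma_v$.

If $i\in T$, then $j,k\notin T$ and $\sigma_j=\sigma_k$. By (d), $i$ is their only neighbor in $T$. If $\sigma_j=\sigma_i$, then $g_j=g_k=g_i$, contrary to (T2). So $j$ and $k$ are cross neighbors of $i$, with $g_j=g_k=-g_i$.

If $i\notin T$, then by (d) we may assume $k\notin T$, so $ik$ is a cross edge. Since $j$ is adjacent to $i$ but not to $k$, (e) gives $j\notin T$. So $ij$ is also a cross edge, and (e) gives $g_j=g_k=-g_i$.

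In both cases $g_i+g_j+g_k=-g_i$, which contradicts (b) for $Y=\{j,k\}$.
\end{proof}

\section{Effects of the Spillover Rate}

We now state the threshold theorem. NP-hardness of a search problem refers to polynomial time Turing reductions. The constant $\delta^*$ in \eqref{eq:star} is irrational, so the two cases are exhaustive.

\begin{theorem}\label{thm:main}
Fix a rational $\delta\in(0,1]$, and consider games on arbitrary graphs with player-specific targets.
\begin{enumerate}
\item If $\delta>\delta^*$, there is a number $k(\delta)$ such that every unstable PNE has a destabilizing direction supported on at most $k(\delta)$ nodes. Whether a given PNE is stable can be decided in polynomial time. Finding a stable PNE is not NP-hard unless NP${}={}$coNP.
\item If $\delta<\delta^*$, deciding whether a given PNE is stable is coNP-complete. It is NP-hard to find a profile within $\ell_\infty$ distance $1/5$ of a stable PNE.
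\end{enumerate}
\end{theorem}

Write $\lambda=1/\delta$ and $Q=\lambda B=\lambda I+A$.

\subsection{Strong spillovers}

We use the following theorem, whose proof is partly computer-assisted.

\begin{fact}[Jiang and Polyanskii \cite{JP}]\label{fact:jp}
The graphs with smallest adjacency eigenvalue at least $-\lambda$ have finitely many minimal forbidden induced subgraphs if and only if $\lambda<\lambda^*$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By Lemma~\ref{lem:min}, a minimal support of a destabilizing direction induces one of the minimal forbidden subgraphs in Fact~\ref{fact:jp}. Let $k(\delta)$ be the largest number of nodes in such a subgraph.

Whether a set of tight nodes supports a destabilizing direction depends only on the graph it induces and on which of its nodes invest $0$ or $1$. For sets of at most $k(\delta)$ nodes, there are finitely many such configurations. Checking every such set against a fixed table decides stability in polynomial time.

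Some global maximizer of $\Psi$ is rational and of polynomial size \cite{Vavasis}, and it is a stable PNE. So the search problem always has a short solution that can be verified in polynomial time. If an NP-complete language reduced to it, a no-instance could be certified by listing valid answers to the queries of the reduction. This would give NP${}={}$coNP, as in \cite{MP}.
\end{proof}

\subsection{Weak spillovers}

Let $\lambda>\lambda^*$. The difficulty is that all diagonal entries of $Q$ equal $\lambda$, and all other entries are $0$ or $1$. We change the effective entries by attaching partial investors who react to the nodes of interest.

A {\it gadget} is a connected graph with a root, such that $Q_U\succ0$ for the set $U$ of its other nodes. Its {\it load} is $\ell=a\T Q_U^{-1}a$, where $a$ is the indicator vector of the neighbors of the root. Eliminating $U$ by a Schur complement lowers the diagonal entry of the root from $\lambda$ to $\lambda-\ell$. The next two lemmas are proved in Appendix~\ref{app:gadget}.

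\begin{lemma}\label{lem:tune}
Fix a rational $\lambda>\lambda^*$. Given rationals $x\in[1,\lambda]$ and $\epsilon\in(0,\frac12)$, one can construct in polynomial time a gadget with load in $[x-\epsilon,x]$ and at most $C_\lambda\ln(1/\epsilon)$ nodes, where $C_\lambda$ depends only on $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:sim}
Fix a rational $\lambda>\lambda^*$. Let $M$ be a symmetric rational $m\times m$ matrix with entries in $[-1,1]$ and nonnegative diagonal, and let $N\ge3$ be an integer. In time polynomial in $N$ and the size of $M$, one can construct a graph without isolated nodes, with $m$ distinguished nodes called terminals and a set $\W$ of other nodes, such that
\begin{enumerate}
\item $Q_\W\succ0$, and
\item for some positive diagonal matrix $\Lambda$, the Schur complement $\Sigma$ of $Q_\W$ in $Q$ satisfies $|(\Lambda\Sigma\Lambda)_{ij}-M_{ij}|\le2/N$ for all $i,j$.
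\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Instability says that $\xi\T B\xi$ has a negative minimum on the polytope $\mathcal C(s)\cap[-1,1]^n$. This has a certificate of polynomial size \cite{Vavasis}, so stability is in coNP.

For hardness, let $H$ be a graph on $m$ nodes and let $2\le k\le m$. It is NP-complete to decide whether the independence number $\alpha(H)$ is at least $k$. Apply Lemma~\ref{lem:sim} with $N=4k^2$ and
\[
M=I+A(H)-\frac{1}{k-1/2}\,J,
\]
where $A(H)$ is the adjacency matrix of $H$. Identify the terminals with the nodes of $H$, and let $F$ be a nonempty set of terminals. By the Motzkin--Straus theorem \cite{MS}, the minimum of $y\T My$ over probability vectors supported on $F$ is $1/\alpha(H[F])-1/(k-\frac12)$. Its absolute value exceeds $1/(2k^2)=2/N$, so the corresponding minimum for $\Lambda\Sigma\Lambda$ has the same sign.

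Recall that $y\T\Sigma y$ is the minimum of $\xi\T Q\xi$ over all $\xi$ that equal $y$ on the terminals. Let $\mathcal C_F$ be the cone of vectors that are supported on $\W\cup F$ and nonnegative on $F$. Since $Q_\W\succ0$, we obtain the following dichotomy, which also covers $F=\emptyset$.
\begin{itemize}
\item[$(*)$] If $\alpha(H[F])<k$, then $\xi\T B\xi>0$ for every nonzero $\xi\in\mathcal C_F$. Otherwise, $\xi\T B\xi<0$ for some $\xi\in\mathcal C_F$.
\end{itemize}

Fix $h\in(0,\frac12]$. Let $s^0$ equal $0$ on the terminals and $h$ on $\W$, and choose the targets $t=Bs^0$, so that $0<t_i\le hd_i$. Then $r(s)=-B(s-s^0)$. Hence $s^0$ is a PNE at which all nodes are tight, and $\mathcal C(s^0)$ is the cone $\mathcal C_F$ for the set $F$ of all terminals.

Suppose that $\alpha(H)<k$. Let $s$ be any PNE, and let $\xi=s-s^0\in\mathcal C(s^0)$. Taking $y=s^0$ in \eqref{eq:vi} gives $\xi\T B\xi\le0$, so $\xi=0$ by $(*)$. Thus $s^0$ is the only PNE, and it is stable.

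Suppose that $\alpha(H)\ge k$. Then $s^0$ is unstable by $(*)$. We claim that every stable PNE $s$ has $\|s-s^0\|_\infty\ge h$. If not, let $\xi=s-s^0$, and let $F$ be the set of terminals that invest a positive amount. The partial investors of $s$ are exactly the nodes of $\W\cup F$. Stability gives $B_{\W\cup F}\succeq0$, so $F$ falls under the first case of $(*)$. But $\xi\in\mathcal C_F$, and $B\xi=-r(s)$ vanishes on $\W\cup F$, so $\xi\T B\xi=0$. Therefore $s=s^0$, a contradiction.

So $s^0$ is stable exactly when $\alpha(H)<k$. Finally, take $h=\frac12$. A profile within $1/5$ of a stable PNE is within $1/5$ of $s^0$ if $\alpha(H)<k$, and is at distance at least $3/10$ from $s^0$ otherwise.
\end{proof}

\begin{remark}
The construction works for every $h\in(0,\frac12]$. By Lemma~\ref{lem:br}, for small $h$ its targets are those of players who share any prescribed weighting function satisfying Assumption~\ref{as:w}, and who differ only in their costs. All first order conditions hold with equality at $s^0$, so it is an interior equilibrium in the sense of \cite{HS}.
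\end{remark}

\begin{remark}\label{rem:deg}
The hard instances have tight nodes who invest $0$. Degeneracy is needed for the decision problem to be hard, because at a nondegenerate PNE the cone $\mathcal C(s)$ is a subspace and stability is an eigenvalue test. However, consider an observer who sees the investments but knows each target only up to an interval, as happens when weighting functions are estimated. To certify stability for all targets consistent with the observed PNE, she must treat as tight every node whose interval allows it. Her problem is therefore polynomial above $\delta^*$, and coNP-complete below it for intervals of any width.
\end{remark}

\section{Comparative Statics in the Targets}

Under our assumptions, a change in a player's weighting function affects behavior only through her target. We now ask how strongly a network can amplify such a change.

Let $s$ be a stable PNE with set $F$ of partial investors. Let $\eta(s)\in[0,1]$ be the smallest eigenvalue of $B_F$, with $\eta(s)=1$ if $F=\emptyset$. Suppose that $s$ is nondegenerate and $\eta(s)>0$. Then a small change $\Delta t$ in the targets moves the investments on $F$ by $B_F^{-1}\Delta t_F$ and leaves the others fixed. Thus $1/\eta(s)$ is the largest amplification factor in the Euclidean norm. Moreover, the dynamics are linear near $s$, and their slowest rate of decay is $\eta(s)$.

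\begin{fact}[Hoffman \cite{Hoffman}; Jiang and Polyanskii \cite{JP}]\label{fact:lim}
Consider the set of smallest adjacency eigenvalues of graphs. Each of its limit points greater than $-2$ is an eigenvalue of an integer matrix \cite{Hoffman}. It has no limit point in $(-\lambda^*,-2)$ \cite{JP}.
\end{fact}

The first part of the next theorem is a direct consequence of Fact~\ref{fact:lim}. The second needs the logarithmic size bound of Lemma~\ref{lem:tune}.

\begin{theorem}\label{thm:sens}
Fix a rational $\delta\in(0,1)$ with $\delta\ne\frac12$.
\begin{enumerate}
\item If $\delta>\delta^*$, there is $\eta_\delta>0$ such that $\eta(s)\ge\eta_\delta$ at every stable PNE of every game.
\item If $\delta<\delta^*$, there is $c>0$ with the following property. For arbitrarily large $n$, some game on a connected $n$-node graph has a unique PNE $s$, all nodes are partial investors in $s$, and $0<\eta(s)\le e^{-cn}$. Moreover, $\partial s_v/\partial t_v\ge e^{cn}$ at some node $v$.
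\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $-\lambda$ is a rational number that is not an integer, so it is not an eigenvalue of an integer matrix. By Fact~\ref{fact:lim}, some interval $[-\lambda,-\lambda+\epsilon)$ with $\epsilon>0$ contains the smallest eigenvalue of no graph. Stability gives $A_F\succeq-\lambda I$, and hence $B_F\succeq\delta\epsilon I$. Take $\eta_\delta=\min\{1,\delta\epsilon\}$.

In the second case, apply Lemma~\ref{lem:tune} with $x=\lambda-\epsilon$. We get a gadget with root $v$, with $n\le C_\lambda\ln(1/\epsilon)$ nodes and with $\epsilon\le\lambda-\ell\le2\epsilon$. On this graph $B\succ0$, so the targets $t=hB\mathbf 1$ with $0<h<1$ give the unique PNE $s=h\mathbf 1$. We have
\[
\frac1{\eta(s)}\ge\frac{\partial s_v}{\partial t_v}=(B^{-1})_{vv}=\frac{\lambda}{\lambda-\ell}\ge\frac1\epsilon\ge e^{n/C_\lambda}.
\]
There are finitely many graphs of each size, so $n\to\infty$ as $\epsilon\to0$.
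\end{proof}

The two excluded rates are true exceptions. When all nodes are partial investors, a single edge at $\delta=1$ and a four-cycle at $\delta=\frac12$ give stable equilibria with $\eta(s)=0$.

\section{Numerical Examples}

\begin{example}
In Example~1 of \cite{HS}, nodes $4,5,6,7$ form a clique, the leaves $1,2,3$ are attached to $4,5,6$ respectively, and node $8$ is adjacent to $7$ and to the leaves $9,10$. The players have $\delta=1$, Prelec parameter $0.6$ and $c/L=0.45$. The targets are about $0.41$ at the leaves, $0.19$ at node $8$ and $0.14$ on the clique. Hence $\theta\approx0.70$, and no flip from $S=\emptyset$ has positive gain. The set $T$ consists of the five leaves and node $7$, and each of them invests her target. This is the PNE reached by simulation in \cite{HS}. The proof of Theorem~\ref{thm:alg} shows that it is stable.
\end{example}

\begin{example}
Let $\delta=\frac12$. A path with $j$ nodes hanging from a root then has load $j/(j+1)$. Consider the ten-node tree formed by hanging paths with $1$, $2$ and $6$ nodes from a common root, and a PNE in which all nodes are partial investors. The total load is $\frac12+\frac23+\frac67>2$, so the PNE is unstable. Deleting the root leaves only paths, and deleting any other node leaves a load of at most $\frac12+\frac23+\frac56=2$. So every destabilizing direction involves all ten nodes, whereas three nodes always suffice at $\delta=1$.
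\end{example}

\section{Discussion and Conclusion}

Probability weighting turns the Total Effort game into a game of strategic substitutes with a potential that is generally nonconcave. We showed that, when best responses have the continuous form \eqref{eq:br}, a stable equilibrium can still be found in strongly polynomial time. When a neighbor's investment counts only in part, the nature of stability changes at $\delta^*$. Above this rate, instability can always be traced to a bounded group of nodes. Below it, no efficient test for stability exists unless P${}={}$NP, and an exponentially small change in one player's target can change the unique equilibrium by an exponentially larger amount.

We have not determined whether a stable PNE can be found in polynomial time for $\delta^*<\delta<1$. Our hardness proof uses player-specific costs and degenerate equilibria (Remark~\ref{rem:deg}), and it does not address identical players. Finally, we have not treated games that violate Assumption~\ref{as:c}, in which best responses can jump.

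{\footnotesize
\begin{thebibliography}{99}
\bibitem{AZ} A.~A. Ahmadi and J.~Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Mathematical Programming}, 195:783--792, 2022.
\bibitem{APY} I.~Anagnostides, I.~Panageas, and J.~Yan. The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225, 2026.
\bibitem{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{Journal of Economic Theory}, 135:478--494, 2007.
\bibitem{BKD} Y.~Bramoull\'e, R.~Kranton, and M.~D'Amours. Strategic interaction and networks. \emph{American Economic Review}, 104:898--930, 2014.
\bibitem{FGHS} J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani. The complexity of computing KKT solutions of quadratic programs. In \emph{STOC}, pages 892--903, 2024.
\bibitem{GTBS} B.~Gharesifard, B.~Touri, T.~Ba\c{s}ar, and J.~Shamma. On the convergence of piecewise linear strategic interaction dynamics on networks. \emph{IEEE Transactions on Automatic Control}, 61:1682--1687, 2016.
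\bibitem{GCC} J.~Grossklags, N.~Christin, and J.~Chuang. Security and insurance management in networks with heterogeneous agents. In \emph{ACM Conference on Electronic Commerce}, pages 160--169, 2008.
\bibitem{Hoffman} A.~J. Hoffman. On limit points of the least eigenvalue of a graph. \emph{Ars Combinatoria}, 3:3--14, 1977.
\bibitem{HS} A.~R. Hota and S.~Sundaram. Interdependent security games on networks under behavioral probability weighting. \emph{IEEE Transactions on Control of Network Systems}, 5:262--273, 2018.
\bibitem{JP} Z.~Jiang and A.~Polyanskii. Forbidden induced subgraphs for graphs and signed graphs with eigenvalues bounded from below. arXiv:2111.10366, 2021.
\bibitem{KS} M.~Klimm and M.~J. Stahlberg. Complexity of equilibria in binary public goods games on undirected graphs. arXiv:2301.11849, 2023.
\bibitem{KH} H.~Kunreuther and G.~Heal. Interdependent security. \emph{Journal of Risk and Uncertainty}, 26:231--249, 2003.
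\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. \emph{SIAM Journal on Optimization}, 2:43--54, 1992.
\bibitem{Majthay} A.~Majthay. Optimality conditions for quadratic programming. \emph{Mathematical Programming}, 1:359--365, 1971.
\bibitem{MP} N.~Megiddo and C.~H. Papadimitriou. On total functions, existence theorems and computational complexity. \emph{Theoretical Computer Science}, 81:317--324, 1991.
\bibitem{MD} W.~Misiak and M.~Dziubi\'nski. Convergence rates of random-order best-response dynamics in public good games on networks. arXiv:2602.15986, 2026.
\bibitem{MYMB} R.~Miura-Ko, B.~Yolken, J.~Mitchell, and N.~Bambos. Security decision-making among interdependent organizations. In \emph{Computer Security Foundations Symposium}, pages 66--80, 2008.
\bibitem{MS} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.
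\bibitem{MK} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39:117--129, 1987.
\bibitem{PP} C.~Papadimitriou and B.~Peng. Public goods games in directed networks. \emph{Games and Economic Behavior}, 139:161--179, 2023.
\bibitem{Prelec} D.~Prelec. The probability weighting function. \emph{Econometrica}, 66:497--527, 1998.
\bibitem{Shearer} J.~B. Shearer. On the distribution of the maximum eigenvalue of graphs. \emph{Linear Algebra and its Applications}, 114/115:17--20, 1989.
\bibitem{Valiaho} H.~V\"aliaho. Almost copositive matrices. \emph{Linear Algebra and its Applications}, 116:121--134, 1989.
\bibitem{Varian} H.~Varian. System reliability and free riding. In \emph{Economics of Information Security}, pages 1--15. Springer, 2004.
\bibitem{Vavasis} S.~A. Vavasis. Quadratic programming is in NP. \emph{Information Processing Letters}, 36:73--77, 1990.
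\end{thebibliography}}

\appendix

\section{Proofs Pertaining to Best Responses and Stability}\label{app:stab}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
We drop the index $i$. Choosing an investment amounts to choosing the attack probability $x$ in an interval $[a,a+1/d]\subseteq[0,1]$ so as to minimize $\psi(x)=w(x)-(dc/L)x$. Formula \eqref{eq:br} says that the unique minimizer is the point of this interval closest to $X$.

If $X=0$, then $\psi$ is strictly increasing and this is clear. Otherwise, $\psi$ strictly increases on $[0,V]$, decreases on $[V,X]$ and increases on $[X,1]$, which settles the case $a\ge V$. If $a<V$, then $V<1/d\le a+1/d<X$, so the minimum is attained only at endpoints. Assumption~\ref{as:c} gives $\psi(a+1/d)\le\psi(1/d)<0=\psi(0)\le\psi(a)$. Hence the right endpoint is the unique minimizer.

For the converse, put $c/L=w'(1-t/d)/d$. For small $t$ we have $X=1-t/d$. As $t\to0$, we get $X\to1$, $c/L\to\infty$ and $V\to0$. Since $d>1$, Assumption~\ref{as:c} eventually holds.
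\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We write $s^*$ for the given PNE and $s$ for a variable profile.

{\it (ii) is equivalent to (iii).} Let $s^*+\xi\in[0,1]^n$. Split $\xi=\xi'+\xi''$ into its parts on the tight nodes and on the other nodes. Then $\xi'\in\mathcal C(s^*)$, and
\[
\Psi(s^*)-\Psi(s^*+\xi)=\sum_i|r_i(s^*)|\,|\xi''_i|+\tfrac12(\xi')\T B\xi'+O(\|\xi\|\,\|\xi''\|).
\]
For small $\xi$ the first term dominates the last, so (iii) implies (ii). Conversely, if $\xi$ is a destabilizing direction, then $s^*+\epsilon\xi$ is feasible and has larger potential for all small $\epsilon>0$.

{\it Two observations.} Suppose that two equilibria $s,s'$ have the same nodes at $0$ and the same nodes at $1$. Then $\Psi(s')-\Psi(s)=\frac12(r(s)+r(s'))\T(s'-s)=0$. So $\Psi$ takes finitely many values on equilibria. By continuity, there is a closed ball $\mathcal B$ around $s^*$ in which every PNE has potential $\Psi(s^*)$.

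Next, $b=b(s)$ is the projection of $s+r(s)$ onto the cube, so
\begin{equation}\label{eq:proj}
r(s)\T(y-b)\le(b-s)\T(y-b)\quad\text{for all }y\in[0,1]^n .
\end{equation}
Taking $y=s$ shows that $\dot\Psi=r(s)\T(b-s)\ge\|b-s\|^2=\|\dot s\|^2$ along trajectories.

{\it (i) implies (ii).} The integral of $\|b-s\|^2$ along a trajectory is finite, so every trajectory has a PNE as a limit point. If it starts with potential above $\Psi(s^*)$, this limit point lies outside $\mathcal B$, and the trajectory leaves $\mathcal B$. This proves the implication and the last statement of the lemma.

{\it (ii) implies (i).} We use the error bound for affine variational inequalities \cite{LT}: whenever $\|b(s)-s\|$ is small enough, some PNE $\hat s$ satisfies $\|s-\hat s\|=O(\|b(s)-s\|)$, with constants depending only on the game. For $s$ near $s^*$ we have $\hat s\in\mathcal B$. By \eqref{eq:proj} with $y=\hat s$,
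\[
G(s):=\Psi(s^*)-\Psi(s)=r(s)\T(\hat s-s)+O(\|\hat s-s\|^2)\le r(s)\T(b-s)+O(\|b-s\|^2).
\]
Thus $0\le G\le C\dot\Psi$ on a relatively open neighborhood of $s^*$, for some constant $C$. A point of this neighborhood with $G=0$ is a local maximizer, and hence a rest point. Where $G>0$,
\[
-\frac{d}{d\tau}\sqrt G=\frac{\dot\Psi}{2\sqrt G}\ge\frac{\sqrt{\dot\Psi}}{2\sqrt C}\ge\frac{\|\dot s\|}{2\sqrt C},
\]
where $\tau$ denotes time. So, as long as a trajectory stays in the neighborhood, its length is at most $2\sqrt{CG(s(0))}$. This bound tends to zero as $s(0)\to s^*$, which proves stability.
\end{proof}

\section{Proofs Pertaining to Weak Spillovers}\label{app:gadget}

Let $\kappa=\lambda-2>0$, and let $q\in(0,1)$ satisfy $q+1/q=\lambda$. All implicit constants depend only on $\lambda$. A single node is a gadget with load $0$. We use three operations.
\begin{itemize}
\item {\it Gluing.} Identifying the roots of several gadgets adds their loads.
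\item {\it Extension.} A gadget with load $\ell<\lambda$ has $Q\succ0$. Attaching a new root to its old root gives a gadget with load $1/(\lambda-\ell)$. This map is increasing, its fixed points are $q$ and $1/q$, and its iterates decrease to $q$ from any point of $(q,1/q)$. A single edge has load $1/\lambda$.
\item {\it Joining.} The {\it weight} of a gadget with load $\ell\ne\lambda-1$ is $1/(\lambda-1-\ell)$. Given a family of disjoint gadgets with total weight $z$, form a clique on their roots together with a new root. Suppose that all the weights are positive, or that exactly one is negative and $1+z<0$. Then the result is a gadget with load $z/(1+z)$.
\end{itemize}
To verify the last claim, eliminate the non-root nodes of the given gadgets. This leaves the matrix $D+J$ on the old roots, where $D=\diag(\lambda-1-\ell_j)$. In the first case it is clearly positive definite. In the second case it has at most one nonpositive eigenvalue, and its determinant $(1+z)\det D$ is positive, so it is again positive definite. The Sherman--Morrison formula gives $\mathbf 1\T(D+J)^{-1}\mathbf 1=z/(1+z)$.

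Case~1 below uses caterpillars, as in \cite{Shearer}. Case~2 uses chains of cliques and a three-legged tree, as in \cite{JP}.

\begin{proof}[Proof of Lemma~\ref{lem:tune}]
{\bf Case 1: $\lambda\ge2.4$.} Here $q+1/\lambda<0.96$. For $x\in[q,\lambda]$, let $j=\lfloor\lambda(x-q)\rfloor$ and $y=x-j/\lambda\in[q,0.96]$. Then
\[
x=\frac j\lambda+\frac1{\lambda-x'},\qquad\text{where } x'=\lambda-\frac1y\in[q,\lambda).
\]
The map $\ell\mapsto j/\lambda+1/(\lambda-\ell)$ is realized by an extension followed by gluing $j\le\lambda^2$ edges. On $[0,x']$ it is increasing, with derivative at most $y^2\le0.96^2$. Expand $x'$ in the same way, continue for $p$ steps in all, and replace the last remainder by the load $0$ of a single node. The resulting gadget has $O(p)$ nodes and a load in $[x-\lambda\,0.96^{2p},x]$. It suffices to take $p=O(\ln(1/\epsilon))$.

{\bf Case 2: $\lambda^*<\lambda<2.4$.} Here $q>\frac12$, so $z_*=q/(1-q)$ exceeds $1$. Also $z_*+z_*^2=q/(1-q)^2=1/\kappa$.

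{\it Step 1: positive weights.} We claim that for $z$ in any fixed bounded subset of $[z_*,\infty)$, there is a family of gadgets with positive weights, with $O(\ln(1/\epsilon))$ nodes in all, and with total weight in $[z-\epsilon,z]$.

Joining a family of positive weights with total $z'\ge0$ gives one gadget, of weight
\[
f(z')=\Big(\kappa+\frac1{1+z'}\Big)^{-1}.
\]
Together with $j$ single nodes, it forms a family of total weight $j/(1+\kappa)+f(z')$. On $[0,\infty)$ the function $f$ is increasing, with derivative at most $(1+\kappa)^{-2}$. It fixes $z_*$, and its supremum is $1/\kappa>z_*+1$. For $z\ge z_*$, take $j=\lfloor(1+\kappa)(z-z_*)\rfloor$. Then $z=j/(1+\kappa)+f(z')$ for some $z'$ in the bounded interval $[z_*,f^{-1}(z_*+1)]$. Iterate $p$ times, and replace the last remainder by the weight $0$ of the empty family. The result has $O(p)$ nodes, and its total weight is below $z$ by $O((1+\kappa)^{-2p})$. This proves the claim. By joining these families, we also see that loads of gadgets are dense in $(q,1)$.

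{\it Step 2: one negative weight.} We first find a gadget with load in $(\lambda-1,1/q)$. If $\lambda\le2.08$, hang paths with one and two nodes from the root. The load is
\[
\ell=\frac1\lambda+\frac{\lambda}{\lambda^2-1}>1.1>\lambda-1 .
\]
Moreover,
\[
q\ell=\frac{q^2}{1+q^2}+\frac{q^2(1+q^2)}{1+q^2+q^4}<1
\iff q^6+q^4<1\iff q^2<\frac1\rho\iff\lambda>\lambda^* .
\]
This is the only place where we need $\lambda>\lambda^*$ rather than $\lambda>2$.

If $2.08<\lambda<2.4$, glue an edge to the gadgets from Step~1. The resulting loads are dense in $(q+1/\lambda,\,1+1/\lambda)$. This interval meets $(\lambda-1,1/q)$, because $1/q-q=\sqrt{\lambda^2-4}>\frac12>1/\lambda$ and $1+1/\lambda>1.4>\lambda-1$.

Now extend the gadget repeatedly, and let $E$ be the last gadget in this sequence whose load exceeds $\lambda-1$. It depends only on $\lambda$. Write its load as $\lambda-1+u$ with $0<u<1$, so that its weight is $-1/u$. The next load is $1/(1-u)\le1+\kappa$, and therefore
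\begin{equation}\label{eq:u}
1/u-1\ge1/\kappa=z_*+z_*^2 .
\end{equation}

{\it Step 3: the required load.} Let $x_0=1+z_*^{-2}$, and note that $x_0<1+z_*^{-1}=1/q$. For $x\in[x_0,\lambda]$, put $z=1/u-1-1/(x-1)$. By \eqref{eq:u}, $z_*\le z<1/u-1$. Step~1 gives a family with total weight $\tilde z\in[z-\epsilon/\lambda^2,z]$. Add $E$ to this family and join it, which is allowed since $1+\tilde z-1/u<0$. The load is
\[
1+\frac1{1/u-1-\tilde z}.
\]
This expression equals $x$ at $\tilde z=z$, and its derivative lies in $(0,\lambda^2]$ for $\tilde z\le z$. So the load is in $[x-\epsilon,x]$.

For $x\in[1,x_0)$, the iterates of $x\mapsto\lambda-1/x$ increase to $1/q$, and they enter $[x_0,1/q)$ after $O(1)$ steps. Approximate the value reached there from below, and undo these steps by extensions. Each extension multiplies the error by at most $q^{-2}$.

In both cases, every step applies one of finitely many fractional linear maps with rational coefficients, and compares a rational number with fixed numbers in $\mathbb Q(q)$. The construction therefore takes polynomial time.
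\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $\mu=1/(Nm^2)$. A {\it wire} between distinct terminals $i$ and $j$ is a path on $p\ge2$ new nodes, with one end assigned to $i$ and the other to $j$. We will choose a collection of disjoint wires. Each terminal $i$ is made into a clique with all the wire ends assigned to it, and is also the root of a private gadget with load $\ell_i$. There are no other edges.

{\it The Schur complement.} Let $C$ be the $0$--$1$ matrix whose $i$th row indicates, among all wire nodes, the ends assigned to $i$. On the wire nodes, $Q$ equals $R+C\T C$, where $R$ is block diagonal. The block of a wire with $p$ nodes is the tridiagonal matrix $R_p$ with diagonal $(\lambda-1,\lambda,\dots,\lambda,\lambda-1)$ and off-diagonal entries $1$. Since $\lambda>2$, it is strictly diagonally dominant. Hence $R\succ0$ and $Q_\W\succ0$.

Put $K=I+CR^{-1}C\T\succeq I$. The Woodbury identity gives $C(R+C\T C)^{-1}C\T=I-K^{-1}$, so
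\[
\Sigma=K^{-1}-\diag(\ell_i-\lambda+1).
\]
Split $K=\Delta+\Omega$ into its diagonal part $\Delta=\diag(\Delta_i)$ and its off-diagonal part. Expanding $(K-\Omega)K^{-1}(K-\Omega)$ yields
\begin{equation}\label{eq:schur}
\Delta\Sigma\Delta=-\Omega+\Omega K^{-1}\Omega+\diag\big(\Delta_i-\Delta_i^2(\ell_i-\lambda+1)\big).
\end{equation}

{\it Choice of the wires.} A wire with $p$ nodes between $i$ and $j$ contributes to $\Omega_{ij}$ the amount
\[
\omega_p=(R_p^{-1})_{1p}=\frac{(-1)^{p-1}}{\det R_p},\qquad\text{where }\det R_p=\kappa\,\frac{q^{-p}-q^p}{q^{-1}-q}.
\]
To obtain the determinant, write $R_p=\kappa I+YY\T$, where $Y$ is the $p\times(p-1)$ unsigned incidence matrix of the path. Then $\det R_p=\kappa\det(\kappa I+Y\T Y)$, and $\kappa I+Y\T Y$ is tridiagonal with constant diagonal $\lambda$ and off-diagonal entries $1$.

Thus $|\omega_p|=\Theta(q^p)$, and the signs alternate. So there is $p=O(\ln(Nm))$ such that $|\omega_p|$ and $|\omega_{p+1}|$ are both at most $\mu/N$ and at least a constant multiple of $\mu/N$. For each pair $i<j$, choose $\omega\in\{\omega_p,\omega_{p+1}\}$ with $\omega M_{ij}\le0$, and add $\lfloor\mu|M_{ij}|/|\omega|\rfloor=O(N)$ wires of the corresponding length. For $i\ne j$ this gives
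\[
|\Omega_{ij}+\mu M_{ij}|\le\mu/N,\qquad |\Omega_{ij}|\le\mu .
\]
In particular, $\|\Omega K^{-1}\Omega\|\le\|\Omega\|^2\le m^2\mu^2=\mu/N$ in the spectral norm.

{\it Choice of the loads.} The wires determine $K$, and $\Delta_i\ge1$. The number
\[
x_i=\lambda-1+\frac{\Delta_i-\mu M_{ii}}{\Delta_i^2}
\]
lies in $[\lambda-1,\lambda]\subset[1,\lambda]$. Lemma~\ref{lem:tune} provides a gadget with $|\ell_i-x_i|\le\mu/(N\Delta_i^2)$. The $i$th entry of the last term in \eqref{eq:schur} is then within $\mu/N$ of $\mu M_{ii}$. Since $\ell_i>0$, no terminal is isolated.

By \eqref{eq:schur}, every entry of $\Delta\Sigma\Delta-\mu M$ has absolute value at most $2\mu/N$, so we may take $\Lambda=\Delta/\sqrt\mu$. The graph has $O(m^2N\ln(Nm))$ nodes, and all the quantities used to build it are rational numbers computable in polynomial time.
\end{proof}

\end{document}
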